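# A Short Proof of the Approximation Threshold for Inhibitory Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inhibitory rule excludes a decision instead of assigning one. Let $L^f_i(T)$ be the minimum depth of a full system of such rules for a nondegenerate decision table $T$, and let $K(T)$ be the size of its largest decision class. Ostonov et al. showed that a greedy algorithm achieves depth at most $L^f_i(T)\ln K(T)+1$ and that, if $\mathsf P\ne\mathsf{NP}$, no polynomial-time algorithm achieves $(1-\varepsilon)L^f_i(T)\ln K(T)$. Their lower bound quotes the tight hardness theorem for set cover, which carries all of its difficulty. We prove both bounds without that theorem and without quoting a parallel repetition theorem. The only hardness result we cite is the earlier two-query PCP theorem of Moshkovitz and Raz, on which the known proof also rests. The lower bound holds even for binary tables with two decisions in which $K(T)$ exceeds any given constant.

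**Keywords:** Inhibitory Rules · Greedy Algorithms · Set Cover · Projection Games · Hardness of Approximation.

## 1 Introduction

Rules are a convenient way to represent the knowledge contained in a data set, provided that they are short enough to read. An inhibitory rule has a conclusion of the form "$\ne$ decision". Skowron and Suraj [16] found data that such rules describe better than ordinary decision rules, and the subject was developed in [4].

Ostonov, Zielosko, Jabłoński, Magiera, and Moshkov [15] determined how well the depth of a full system of inhibitory rules can be approximated. They translate the question into the set cover problem and apply two known results. The first is the greedy bound [8, 9]. The second is the NP-hardness of approximating set cover within $(1-\varepsilon)\ln|P|$, where $P$ is the set to be covered.

The second result was obtained in stages. Lund and Yannakakis [10] proved a logarithmic lower bound and Feige [6] found the exact constant, both under assumptions stronger than $\mathsf P\ne\mathsf{NP}$. Moshkovitz [12] adapted Feige's reduction to general projection games, using the partition systems of Naor, Schulman, and Srinivasan [14]. The games of Moshkovitz and Raz [13] were not strong enough for this reduction. Dinur and Steurer [5] closed the gap with an analytical theory of parallel repetition. This chain, whose reduction is presented again in [3], is the simplest proof known to us.

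The paper has six sections. Section 2 gives the definitions. Section 3 proves the facts about set cover. Section 4 derives the two bounds for inhibitory rules. Section 5 compares the argument with earlier work and attributes the ideas used. Section 6 contains conclusions.

The contribution is a simpler proof, not a new threshold. Everything between the Moshkovitz–Raz theorem and the lower bound is replaced by two elementary lemmas and one averaging argument, all proved in full. The Moshkovitz–Raz theorem itself is deep, and we do not reprove it.

## 2 Basic Concepts

A *decision table* $T$ has columns labeled by attributes and pairwise distinct rows of nonnegative integers. Each row carries a decision. The table is *nondegenerate* if at least two decisions occur. We write $K(T)$ for the largest number of rows with the same decision.

An *inhibitory rule* of *length* $m$ has the form
$$(a_{j_1}=b_1)\wedge\dots\wedge(a_{j_m}=b_m)\to\ \ne t,$$
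where $t$ is a decision occurring in $T$. The rule is *realizable* for a row that satisfies its left-hand side. It is *true* if it is realizable for no row with decision $t$.

A finite system $S$ of true rules is *complete* if every row has a realizable rule in $S$. It is *full* if, for every row $r$ and every decision $t$ of $T$ other than that of $r$, it contains a rule realizable for $r$ with conclusion $\ne t$. For a nondegenerate table, every full system is complete. The *depth* $L(S)$ is the greatest length of a rule in $S$, and $L^f_i(T)$ is the least depth of a full system.

A *set cover problem* $(P,F)$ consists of a finite nonempty set $P$ and an indexed family $F$ of its subsets. A *cover* is a subfamily with union $P$. If covers exist, $C_{\min}(P,F)$ denotes their minimum cardinality. We write $[d]=\{1,\dots,d\}$.

## 3 Bounds for the Set Cover Problem

### 3.1 Greedy Covering

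The following classical observation [8, 9] is used for both the upper and the lower bound.

**Proposition 1.** *Suppose that a process starts with $N\ge1$ elements and that each step removes at least a fraction $\rho>0$ of those remaining. Then all elements are removed within $\rho^{-1}\ln N+1$ steps.*

*Proof.* If step $s$ is performed, some element has survived $s-1$ steps. Hence $1\le N(1-\rho)^{s-1}\le Ne^{-\rho(s-1)}$. □

### 3.2 Projection Games

A *game* $G$ consists of a biregular bipartite multigraph $(A,B,E)$, finite alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Denote by $\bar e$ the end of $e$ in $A$. For a *labeling* $f:A\to\Sigma$, put $f[e]=\pi_e(f(\bar e))$.

The *value* $\operatorname{val}(G)$ is the maximum, over $f$ and $h:B\to\Gamma$, of the fraction of edges $e=(a,b)$ with $f[e]=h(b)$.

**Proposition 2** (Moshkovitz and Raz [13]; see also [3, Theorem 2.3]). *There are a constant $\alpha>0$ and a polynomial-time algorithm that maps each 3-CNF formula of sufficiently large length $n$ to a game $G$ with $|E|,|\Sigma|,|\Gamma|\le n^{O(1)}$. If the formula is satisfiable, then $\operatorname{val}(G)=1$. Otherwise, $\operatorname{val}(G)\le(\ln n)^{-\alpha}$.*

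The cited theorem gives soundness error $\delta$ with alphabets of size $\exp(\operatorname{poly}(1/\delta))$. Proposition 2 is the case $\delta=(\ln n)^{-\alpha}$, with $\alpha$ small enough to keep the alphabets polynomial. We will need error $(\ln n)^{-4}$, so we amplify.

A *random pair* $(e,e')$ is obtained by choosing $b\in B$ uniformly and then two independent uniform edges at $b$. Define
$$c(G)=\max_{f,f'}\Pr\big[f[e]=f'[e']\big].$$
We have $c(G)>0$, since $e=e'$ with positive probability. Also $c(G)\le\operatorname{val}(G)$: given $f$ and $f'$, choose a random edge $e'$ at each $b$ and set $h(b)=f'[e']$.

In the *product* $G\times H$, vertices, edges, and labels are pairs, and the maps act coordinatewise. A product of games of value 1 has value 1.

**Lemma 1.** *For all games $G$ and $H$, we have $c(G\times H)\le2\sqrt{c(G)}\,c(H)$.*

*Proof.* Let $f=(f_1,f_2)$ and $f'=(f'_1,f'_2)$ be labelings that attain $c(G\times H)$. Put $\Omega=B_H\times\Gamma_H$, where the subscript refers to the game $H$. Give each point of $\Omega$ mass $1/|B_H|$. Integrals are taken over this finite measure space.

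*Step 1: Condition on the answer in $H$.* For $a\in A_G$ and $\omega=(b,\beta)\in\Omega$, choose a uniform edge $z$ of $H$ at $b$. Let $p_a(\omega)$ be the probability of the event $\pi_z(f_2(a,\bar z))=\beta$. Let $g_\omega(a)$ be a random label distributed as $f_1(a,\bar z)$ conditioned on this event, or an arbitrary label if $p_a(\omega)=0$. Define $p'_a(\omega)$ and $g'_\omega(a)$ from $f'$ in the same way. All these labels are drawn independently.

The integral $\int p_a^2$ is the probability that the labeling $f_2(a,\cdot)$ of $H$ agrees with itself on a random pair. The same applies to $p'_a$, so
$$\int p_a^2\le c(H),\qquad \int (p'_a)^2\le c(H).\tag{1}$$

For a random pair $(e,e')$ of $G$, abbreviate
$$p=p_{\bar e},\qquad p'=p'_{\bar e'},\qquad W=\{\omega: g_\omega[e]=g'_\omega[e']\}.$$
Summing over the vertex $b$ and the common answer $\beta$ in $H$ shows that $c(G\times H)$ is the expectation of $\int_Wpp'$ over $(e,e')$ and the random labels. Fix the labels so that
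$$c(G\times H)\le\mathbb E_{e,e'}\int_Wpp'.\tag{2}$$

*Step 2: Build labelings of $G$.* In $\Omega\times[0,1]$, consider the regions
$$R_a=\{(\omega,y):y<p_a(\omega)^2\},\qquad R'_a=\{(\omega,y):y<p'_a(\omega)^2\}.$$
By (1), each has measure at most $c(H)$. Draw one infinite sequence of independent uniform points of $\Omega\times[0,1]$. Put $g(a)=g_\omega(a)$, where $(\omega,y)$ is the first point that falls in $R_a$. Define $g'(a)$ likewise from $g'_\omega$ and $R'_a$. If a region is empty, use an arbitrary label.

Fix $(e,e')$. If $R_{\bar e}\cup R'_{\bar e'}$ is nonempty, the first point in it is uniform on this union, which has measure at most $2c(H)$. If that point lies in both regions and has $\omega\in W$, then $g[e]=g'[e']$. Such points form a set of measure $\int_W\min(p,p')^2$. Averaging over $(e,e')$ gives
$$\mathbb E_{e,e'}\int_W\min(p,p')^2\le2c(H)\,c(G).\tag{3}$$

*Step 3: Combine.* Write $pp'=\min(p,p')\max(p,p')$ and apply the Cauchy–Schwarz inequality to (2). By (3) and (1),
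$$c(G\times H)^2\le\Big(\mathbb E\int_W\min(p,p')^2\Big)\Big(\mathbb E\int\big(p^2+(p')^2\big)\Big)\le2c(H)c(G)\cdot2c(H).\qquad\square$$

### 3.3 Avoiding Families

Fix an integer $d\ge2$. A *pattern* on a set is a partial function from that set to $[d]$. Its *size* is the size of its domain. A function with values in $[d]$ *avoids* a pattern if the two differ at every point of the pattern's domain.

**Lemma 2.** *Given an integer $w\ge2$ and a set $\Gamma$ with $|\Gamma|\le2^{w^2}$, one can construct in time $2^{O(w^2)}$ a family $X$ of functions $\Gamma\to[d]$ such that every pattern of size at most $w^2$ is avoided by a member of $X$, and*
$$\ln|X|\le\frac{w^2}{d-1}+O(w\ln w).$$
*The implied constants depend only on $d$.*

*Proof.* Choose a prime $q$ with $w^6<q\le2w^6$.

*Step 1: Small patterns.* There are $N\le(qd+1)^w$ patterns of size at most $w$ on $\mathbb F_q$. A random function $\mathbb F_q\to[d]$ avoids each of them with probability at least $(1-1/d)^w\ge\rho:=e^{-w/(d-1)}$.

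Thus, for any list of these patterns, some function avoids at least a fraction $\rho$ of the list. We find one by fixing its values one at a time, never decreasing the expected number of avoided patterns. Each conditional probability involved is $0$ or a power of $1-1/d$, so this takes time polynomial in $N$.

Remove the avoided patterns and repeat. By Proposition 1, we obtain a family $Y$ that avoids all $N$ patterns and satisfies
$$\ln|Y|\le\ln(\rho^{-1}\ln N+1)\le\frac{w}{d-1}+O(\ln w).$$

*Step 2: Large patterns.* Identify the elements of $\Gamma$ with distinct polynomials over $\mathbb F_q$ of degree less than $w^2$. Consider all choices of

- a point $u\in\mathbb F_q$,
- a division of $\mathbb F_q=\{0,\dots,q-1\}$ into consecutive, possibly empty, intervals $I_1,\dots,I_w$, and
- functions $y_1,\dots,y_w\in Y$.

For each choice, put into $X$ the function defined by $x(\beta)=y_j(\beta(u))$ whenever $\beta(u)\in I_j$. Then $|X|\le q(q+1)^w|Y|^w$, which gives the bounds on size and time.

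Now take a pattern of size at most $w^2$ on $\Gamma$. Its domain contains fewer than $w^4$ pairs of distinct polynomials, and each pair agrees at fewer than $w^2$ points. Hence evaluation at some $u$ is injective on the domain and carries the pattern to a pattern on $\mathbb F_q$. Cut $\mathbb F_q$ into $w$ intervals, each containing at most $w$ points of the new domain. For each $j$, choose $y_j$ to avoid the part lying in $I_j$. The resulting function $x$ avoids the original pattern. □

### 3.4 The Reduction

**Proposition 3.** *Fix an integer $d\ge3$. From a 3-CNF formula of sufficiently large length $n$, one can compute in polynomial time a set cover problem $(P,F)$ and integers $M\ge1$ and $\ell\ge\ln n$ with the following properties:*

1. *$\ln|P|<\ell/(d-2)$.*
2. *If the formula is satisfiable, there is a cover with at most $M$ sets.*
3. *If it is unsatisfiable, every cover has at least $M\ell/d$ sets.*

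*Proof.* Fix an integer $k>8/\alpha$, and let $G$ be the product of $k$ copies of the game from Proposition 2. For a constant $C\ge1$, we have $|E|,|\Sigma|,|\Gamma|\le n^C$. If the formula is satisfiable, then $\operatorname{val}(G)=1$. Otherwise, Lemma 1 gives, for large $n$,
$$c(G)\le\big(2(\ln n)^{-\alpha/2}\big)^k\le(\ln n)^{-4}.$$

Put $w=\lceil\sqrt{d^3C\ln n}\,\rceil$, $\ell=w^2$, and $M=|A|$. Since $|\Gamma|\le2^\ell$ and $\ell=O(\ln n)$, Lemma 2 constructs its family $X$ in polynomial time.

A *star* is a tuple $s=(e_1,\dots,e_d)$ of edges with a common end in $B$, with repetitions allowed. Let $P$ be the set of all pairs $(s,x)$, where $s$ is a star and $x\in X$. The family $F$ has one set for each $a\in A$ and $\sigma\in\Sigma$:
$$S_{a,\sigma}=\{(s,x):\ \bar e_i=a\text{ and }x(\pi_{e_i}(\sigma))=i\text{ for some }i\in[d]\}.$$

*Property 1.* There are at most $n^{Cd}\le e^{\ell/d^2}$ stars. Therefore, for large $n$,
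$$\ln|P|\le\frac{\ell}{d^2}+\frac{\ell}{d-1}+o(\ell)<\frac{\ell}{d-2},$$
because $\frac1{d-2}-\frac1{d-1}>\frac1{d^2}$. In particular, the construction has polynomial size.

*Property 2.* Let $f$ and $h$ satisfy all edges. Take an element $(s,x)$ whose star is centered at $b$, and put $i=x(h(b))$. Then $\pi_{e_i}(f(\bar e_i))=h(b)$, so $(s,x)\in S_{\bar e_i,f(\bar e_i)}$. Hence the $M$ sets $S_{a,f(a)}$ form a cover.

*Property 3.* Given a cover with $m$ sets, let $\Lambda(a)$ consist of those $\sigma$ for which $S_{a,\sigma}$ is chosen. For a star $s$, put $Z(s)=\sum_i|\Lambda(\bar e_i)|$. If $s$ is uniformly random, biregularity makes each $\bar e_i$ uniform on $A$. Thus $\mathbb EZ=dm/M$, and it suffices to prove that $\mathbb EZ\ge\ell$.

Suppose that $Z(s)\le\ell$. We claim that $\pi_{e_i}(\sigma)=\pi_{e_j}(\sigma')$ for some $i<j$, $\sigma\in\Lambda(\bar e_i)$, and $\sigma'\in\Lambda(\bar e_j)$. If not, the assignment
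$$\pi_{e_i}(\sigma)\mapsto i\qquad(i\in[d],\ \sigma\in\Lambda(\bar e_i))$$
is a well-defined pattern of size at most $\ell$. Some $x\in X$ avoids it. Then $(s,x)$ lies in no chosen set, a contradiction.

Choose all labels $f(a)$ and $f'(a)$ independently and uniformly from $\Lambda(a)$, or arbitrarily if $\Lambda(a)$ is empty. By the claim, for each star with $Z(s)\le\ell$, the probability that $f[e_i]=f'[e_j]$ for some $i<j$ is at least $\ell^{-2}$. On the other hand, for fixed $i<j$, the edges $(e_i,e_j)$ of a random star form a random pair. Since $\ell=O(\ln n)$, for large $n$ we get
$$\Pr[Z\le\ell]\le\ell^2\binom d2c(G)\le\frac{\ell^2d^2}{(\ln n)^4}\le\frac1{\ell+1}.$$
Consequently $\mathbb EZ\ge(\ell+1)\Pr[Z\ge\ell+1]\ge\ell$. □

## 4 Bounds for Systems of Inhibitory Rules

We use the correspondence between rules and covers from [15]. Fix a row $r$ of $T$ and a decision $t$ of $T$ other than that of $r$. Let $P$ be the set of rows with decision $t$. To each attribute assign the set of rows in $P$ that differ from $r$ in that attribute. A rule realizable for $r$ with conclusion $\ne t$ is true exactly when the sets of its attributes cover $P$.

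For each pair $(r,t)$, the algorithm $\mathcal A^f_{m\text{-}greedy}$ of [15] repeatedly selects a set that covers the most uncovered rows. It then discards redundant sets and outputs the corresponding rule. The resulting system is full.

**Theorem 1.** *For every nondegenerate decision table $T$,*
$$L(\mathcal A^f_{m\text{-}greedy}(T))\le L^f_i(T)\ln K(T)+1.$$

*Proof.* For each pair $(r,t)$, an optimal full system supplies a cover with at most $L^f_i(T)$ sets. Hence every greedy step covers at least a fraction $1/L^f_i(T)$ of the remaining rows. Apply Proposition 1 with $N=|P|\le K(T)$. Discarding sets can only shorten the rule. □

The lower bound of [15] is the case $K_0=1$ of the next theorem, for full systems and without the restriction to binary tables with two decisions.

**Theorem 2.** *Let $0<\varepsilon<1$ and $K_0\ge1$. If $\mathsf P\ne\mathsf{NP}$, then no polynomial-time algorithm constructs, for every nondegenerate table $T$ with $K(T)\ge K_0$, a full system, or even a complete system, of depth at most*
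$$(1-\varepsilon)L^f_i(T)\ln K(T).$$
*This remains true for tables with entries in $\{0,1\}$ and two decisions.*

*Proof.* Suppose that such an algorithm exists. We decide 3-SAT in polynomial time. Put $d=\lceil2/\varepsilon\rceil\ge3$ and apply Proposition 3 to the given formula. Formulas of bounded length can be decided directly, so we may assume that $\ell/d\ge K_0$. If some element of $P$ lies in no set of $F$, the formula is unsatisfiable by Property 2.

Otherwise, form a table $T$ with one column for each set of $F$. Its rows with decision 1 are the distinct incidence vectors of the elements of $P$. Add the zero row with decision 2. All rows are distinct, and $K(T)\le|P|$.

A true rule realizable for the zero row must have conclusion $\ne1$. Such rules correspond exactly to covers of $P$. Each other row has a true realizable rule of length 1 with conclusion $\ne2$, obtained from any column in which it has a 1. Therefore $L^f_i(T)=C_{\min}(P,F)$, and every complete system has depth at least $C_{\min}(P,F)$.

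If $K(T)<K_0$, choosing one set for each nonzero row gives a cover with fewer than $K_0\le M\ell/d$ sets. The formula is then satisfiable by Property 3.

If $K(T)\ge K_0$, run the algorithm and let $S$ be its output. For an unsatisfiable formula, Property 3 gives $L(S)\ge M\ell/d$. For a satisfiable formula, Properties 1 and 2 give
$$L(S)\le\Big(1-\frac2d\Big)M\ln|P|<\frac{M\ell}{d}.$$
Comparing $L(S)$ with $M\ell/d$ decides satisfiability. □

**Remark 1.** The parameter $K_0$ excludes a degenerate argument. Read literally, the lower bound of [15] follows from a table with two rows and different decisions: there $K(T)=1$, so the required depth is 0, while every true rule has positive length. This says nothing about the quality of the greedy algorithm. Theorem 2 proves the intended asymptotic statement. Since $\varepsilon$ and $K_0$ are arbitrary, it also remains valid when any constant is added to the allowed depth.

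## 5 Comparison with Earlier Proofs

The earlier proof and this one share their starting point, Proposition 2, and their final translation into tables. They differ in the three stages in between.

**Amplification.** Lemma 1 is the small-value form of Theorem 1.8 of Dinur and Steurer [5], and $c(G)$ is the square of their collision value. Conditioning on the second game is their idea. Correlated sampling was brought into this subject by Holenstein [7], and sampling by squared weights goes back to Barak et al. [1]. The proof in [5] introduces a vector relaxation of the value, makes a vector assignment deterministic, applies a Cheeger-type inequality, and combines partial assignments. Here one sampling step and one application of Cauchy–Schwarz suffice. The price is that Lemma 1 is useless when $c(G)\ge1/4$, a range that the application never meets.

**Reduction.** The sets $S_{a,\sigma}$ follow Feige [6] and Moshkovitz [12]. Moshkovitz first composes the game with an explicit auxiliary graph, then passes through agreement soundness and list agreement soundness. Here we take all stars, as has been done for maximum coverage [2, 11], and bound $\mathbb EZ$ directly. Neither the auxiliary graph nor the intermediate notions are needed. The running time is a polynomial of higher degree than in [5], which does not affect Theorem 2.

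**Partition systems.** An avoiding family is a partition system in the sense of [6]. The plan of hashing, splitting, and solving a small case comes from Naor, Schulman, and Srinivasan [14], whose general theorem the earlier proof quotes. We can afford an error of $o(w^2)$ in $\ln|X|$. Hence $w$ intervals and the greedy bound already needed for Theorem 1 are enough.

## 6 Conclusions

The greedy algorithm approximates the minimum depth of a full system of inhibitory rules within the factor $\ln K(T)$, up to an additive 1. If $\mathsf P\ne\mathsf{NP}$, no polynomial-time algorithm improves the leading constant, even on binary tables with two decisions and large $K(T)$. Given the Moshkovitz–Raz theorem, the proof needs only greedy covering, correlated sampling, and elementary counting. It would be interesting to find an equally short argument that starts from the basic PCP theorem.
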